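# LOCAL POLYNOMIAL SMOOTHERS USING BETA KERNELS WHEN THE DESIGN IS OBSERVED THROUGH COUNTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers estimating a regression curve on $[0,1]$ from $n$ observations when each design point is seen only through a binomial count with $N$ trials. A beta kernel with integer parameters is a binomial likelihood, so the normal equations of the local polynomial beta smoother can be estimated without bias from the counts. For curves of Hölder order $s$, we find the order of the minimax integrated square error for all $n$ and $N$. If the design density is bounded above and away from zero, the corrected smoother with a suitable bandwidth and degree attains this order once $N$ exceeds a constant. If the design is arbitrary, the minimax risk acquires exactly one further term, $(nN)^{-1/2}$, with a logarithmic gap left only at $s=3/2$. For $s=2$, the rate $n^{-4/5}$ thus requires $N\gtrsim n^{2/5}$ in the first case and $N\gtrsim n^{3/5}$ in the second.

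*Key words and phrases:* Beta kernels, binomial counts, errors in variables, local polynomial smoother, minimax rate, sparse design.

## 1. Introduction

One attraction of local polynomial smoothing (Fan and Gijbels (1996)) is that it asks little of the design. Chen (2002) combined it with beta kernels for curves on $[0,1]$, and argued that the resulting smoother resists sparse design. Genest and Ouimet (2024) extended the construction to the simplex. In both papers the design points are known. A covariate in $[0,1]$, however, is often a probability, of which one records only the number of successes in $N$ trials. Now the beta kernel at $x$ with bandwidth $b$, read as a function of the design point, is proportional to the likelihood of $x/b$ successes in $1/b$ trials. This raises two questions. Does the beta smoother need to see its design points? If not, can resistance to sparse design survive their loss?

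Regression with additive errors in the design was studied by Fan and Truong (1993). Delaigle, Fan and Carroll (2009) replaced the terms of the local polynomial normal equations by unbiased estimates, in the spirit of the corrected scores of Stefanski (1989) and Nakamura (1990). We borrow that idea. Their Fourier construction does not apply to counts, and their theory assumes a positive design density.

For counts, the closest results concern the distribution of the hidden covariate. Tian, Kong and Valiant (2017) and Vinayak *et al.* (2019) estimate it in Wasserstein distance. Lee and Kennedy (2026) give minimax rates for its density, when this is smooth. Fathallah (2026) obtains the rates $(T\log n)^{-2}$ and $n^{-4/5}$ for a smooth Poisson mixing density at exposure $T$. These results do not settle the regression problem, because we assume no smoothness of the design and so cannot estimate the curve as a ratio of two densities.

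In this paper we answer both questions for Hölder curves of order $s$ and errors of bounded conditional variance. The first answer is that the design points are not needed. Replacing the beta weights by hypergeometric weights gives a smoother which is rate optimal over design densities bounded above and away from zero, once $N$ exceeds a constant. At an interior point, under the usual continuity conditions, its local linear version has the leading bias found by Chen (2002), and its asymptotic variance is multiplied by $\{1-1/(Nb)\}^{-1/2}$.

The second answer depends on $s$. When the design points are observed, the worst design allows the same rate $n^{-2s/(2s+1)}$ as the uniform design (Györfi *et al.* (2002)). With counts, arbitrary designs still cost nothing in rate if $s<3/2$. If $s>3/2$, they add a term $(nN)^{-1/2}$ which no estimator can avoid, and they add nothing else. To our knowledge, neither minimax rate for this regression problem has been obtained before.

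Section 2 introduces the smoother and states the main theorem. Regular designs are studied in Section 3 and arbitrary designs in Section 4. Section 5 proves the lower bounds. The remaining proofs are in the Appendix.

## 2. Beta kernel based smoothers for counts

Let $(X_i,Y_i,Z_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y,Z)$, where $X$ has distribution $\mu$ on $[0,1]$ and

$$Y=m(X)+\epsilon,\qquad Z\mid X,Y\sim\text{Binomial}(N,X). \tag{2.1}$$

Only the pairs $(Y_i,Z_i)$ are observed. For given $s,L>0$ and $r_0=\lceil s\rceil-1$, we assume

$$\begin{cases}\text{(i) } E(\epsilon\mid X)=0 \text{ and } \sigma^2(X)=E(\epsilon^2\mid X)\le1;\\ \text{(ii) } \|m^{(r)}\|_\infty\le L \text{ for } 0\le r\le r_0, \text{ and } |m^{(r_0)}(x)-m^{(r_0)}(t)|\le L|x-t|^{s-r_0}.\end{cases} \tag{2.2}$$

A design is called *regular* if it has a density $f$ with $f_0\le f\le f_1$, where $0<f_0\le1\le f_1$ are fixed. The letters $c$ and $C$ denote positive constants depending only on $s$, $L$ and, for regular designs, $f_0$ and $f_1$. We write

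$$B_{z,N}(t)=\binom Nz t^z(1-t)^{N-z},\qquad \varphi(t)=\{t(1-t)\}^{1/2},\qquad (a)_r=a(a-1)\cdots(a-r+1),$$

and $E_t$ for expectation given $X=t$.

The $B_{z,N}$ form a basis of the polynomials of degree at most $N$. Each such polynomial $g$ therefore has a unique unbiased estimator $g^\dagger(Z)$, meaning that $E_tg^\dagger(Z)=g(t)$ for all $t$. No other function of $t$ has one. In particular, a Gaussian kernel has none, and neither has a nonzero kernel which vanishes on a subinterval.

Take $b=1/k$ and $x=j/k$, with integers $k\ge1$ and $0\le j\le k$. The kernel of Chen (2002), the Beta$\{x/b+1,(1-x)/b+1\}$ density, is then the polynomial $K_j=(k+1)B_{j,k}$. For $k+l\le N$,

$$\{t^lK_j(t)\}^\dagger(z)=(k+1)\binom kj\frac{(z)_{j+l}\,(N-z)_{k-j}}{(N)_{k+l}}. \tag{2.3}$$

For $l=0$ this is $k+1$ times a hypergeometric probability.

Let $\psi_j=(\psi_{j0},\ldots,\psi_{jp})^T$ be the polynomials of degrees $0,\ldots,p$ which are orthonormal for the weight $K_j$, and suppose $k+2p\le N$. Put

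$$\hat A_j=n^{-1}\sum_{i=1}^n(K_j\psi_j\psi_j^T)^\dagger(Z_i),\qquad \hat v_j=n^{-1}\sum_{i=1}^nY_i\,(K_j\psi_j)^\dagger(Z_i).$$

Given the pairs $(X_i,Y_i)$, these have as expectations the matrix and the right-hand side of the normal equations of the beta smoother of degree $p$. Let $\hat\theta_j=\hat A_j^{-1}\hat v_j$ if the smallest eigenvalue of $\hat A_j$ is at least $f_0/2$, and $\hat\theta_j=0$ otherwise. The corrected local fit is $\hat q_j=\hat\theta_j^T\psi_j$, and $\hat q_j(j/k)$ is the counterpart of Chen's estimate at $j/k$. To obtain a whole curve we blend the local fits:

$$\hat m(x)=\sum_{j=0}^kB_{j,k}(x)\,\hat q_j(x). \tag{2.4}$$

The following classical (Krawtchouk) expansions will be used throughout.

LEMMA 1. *Write $Z=\xi_1+\cdots+\xi_N$ as a sum of Bernoulli trials, and let $e_r$ be the $r$-th elementary symmetric polynomial in $\xi_1-t,\ldots,\xi_N-t$. Under $E_t$ the $e_r$ are orthogonal, with $E_te_r^2=\binom Nr\varphi(t)^{2r}$. For a polynomial $g$ of degree at most $N$,*

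$$g^\dagger(Z)=\sum_{r}\frac{g^{(r)}(t)}{(N)_r}\,e_r,\qquad E_t\{g^\dagger(Z)\}^2=\sum_r\frac{\varphi(t)^{2r}g^{(r)}(t)^2}{r!\,(N)_r}, \tag{2.5}$$

*and for $0<t<1$,*

$$B_{Z,N}(x)/B_{Z,N}(t)=\sum_r(x-t)^r\varphi(t)^{-2r}e_r. \tag{2.6}$$

PROOF. The first assertion follows from independence. By symmetry $e_r$ depends on the trials only through $Z$, and $E_xe_r=\binom Nr(x-t)^r$. Taylor's formula then gives (2.5). The likelihood ratio equals $\prod_i\{1+(x-t)(\xi_i-t)/\varphi(t)^2\}$, which expands to (2.6). ∎

Let $R_{\rm reg}$ be the infimum, over all estimators $\bar m$, of the supremum of $E\int(\bar m-m)^2d\mu$ over models satisfying (2.1) and (2.2) with a regular design. Let $R_{\rm all}$ be the same quantity with no restriction on $\mu$. Define

$$\nu=nN^{-s-1/2},\qquad \ell=\log(e+\nu),\qquad \rho=n^{-2s/(2s+1)}+(N\ell)^{-s}+N^{-2s}.$$

THEOREM 1. *The following hold uniformly in $n\ge1$ and $N\ge1$.*

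(i) *$R_{\rm reg}\asymp\rho$. For $N\ge16\lceil s\rceil$, this order is attained by the smoother (2.4) with $k$ and $p$ as in (3.2).*

(ii) *If $s\ne3/2$, then*

$$R_{\rm all}\asymp\rho+(nN)^{-1/2}.$$

*If $s=3/2$, the same lower bound holds, and $R_{\rm all}\le C\{\rho+(nN)^{-1/2}\log(en)\}$.*

*The lower bounds hold even if $\mu$ is known.*

*Remark.* Under regular designs the rate $n^{-2s/(2s+1)}$ is attainable if and only if $N\gtrsim n^{2/(2s+1)}$. For $s<3/2$ we have $(nN)^{-1/2}=O(\rho)$, so the same is true under arbitrary designs. For $s>3/2$ the condition under arbitrary designs is $N\gtrsim n^{(2s-1)/(2s+1)}$. As $s$ grows, the first exponent falls to zero while the second rises to one. For $s=2$ and $N\asymp n^\gamma$ the rates are as follows.

| | $0<\gamma<1/3$ | $1/3\le\gamma<2/5$ | $2/5\le\gamma<3/5$ | $\gamma\ge3/5$ |
|---|---|---|---|---|
| Regular designs | $(N\log n)^{-2}$ | $(N\log n)^{-2}$ | $n^{-4/5}$ | $n^{-4/5}$ |
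| Arbitrary designs | $(N\log n)^{-2}$ | $(nN)^{-1/2}$ | $(nN)^{-1/2}$ | $n^{-4/5}$ |

## 3. Asymptotic properties under regular designs

We begin with a finite sample bound in which the degree is allowed to grow.

THEOREM 2. *Assume (2.2) and a regular design. There is an absolute constant $C_0$ such that, if $p\ge r_0$ and $k+4p\le N/2$,*

$$E\int(\hat m-m)^2d\mu\le C\Big[\{(p+1)(k+p+1)\}^{-s}+e^{C_0p}\,k^{1/2}/n\Big]. \tag{3.1}$$

For fixed $p$ this is the usual bound $b^s+n^{-1}b^{-1/2}$. The bandwidth cannot be taken below $1/N$, and when that restriction binds we gain resolution by raising the degree. For $N\ge16\lceil s\rceil$ take

$$k=\big\lfloor\min\{N/4,\;n^{2/(2s+1)}\}\big\rfloor,\qquad p=\max\big[r_0,\;\lfloor\min\{\ell/(2C_0),\;N/16\}\rfloor\big]. \tag{3.2}$$

If $N/4\ge n^{2/(2s+1)}$, then $\ell$ and $p$ are bounded and (3.1) is $O(n^{-2s/(2s+1)})$. Otherwise $k\asymp N$ and $\nu\ge c$. The first term of (3.1) is then $O\{(N\ell)^{-s}+N^{-2s}\}$, and the second is at most

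$$C(e+\nu)^{1/2}N^{-s}/\nu\le C(N\ell)^{-s}.$$

For $N<16\lceil s\rceil$ we have $\rho\ge c$, and the zero estimator suffices. This proves the upper bound in Theorem 1(i).

The local linear case can be compared exactly with Chen (2002).

THEOREM 3. *Let $p=1$, and assume (2.2)(i), a regular design, $m\in C^2[0,1]$, and that $E(|\epsilon|^3\mid X)$ is bounded. Let $f$ and $\sigma^2$ be continuous at $x\in(0,1)$, with $\sigma^2(x)>0$. Suppose that $x_n=j/k\to x$, $b=1/k\to0$, $nb^{1/2}\to\infty$ and $1/(Nb)\to\lambda\in[0,1)$. Then there are constants $\beta_n=\frac12x(1-x)m^{(2)}(x)\,b+o(b)$ such that*

$$(nb^{1/2})^{1/2}\{\hat q_j(x_n)-m(x_n)-\beta_n\}$$

*converges in distribution to a normal law with mean zero and variance*

$$\frac1{\sqrt{1-\lambda}}\cdot\frac{\sigma^2(x)}{\sqrt{4\pi x(1-x)}\,f(x)}.$$

Thus the counts add nothing to the leading bias. They add nothing to the leading variance either when $Nb\to\infty$.

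## 4. Asymptotic properties under arbitrary designs

When the design near a point is a narrow cluster, its counts say little about the local slope, and information has to be shared between the local fits. We do this by requiring all the fits to come from one smooth polynomial $g$. Since $\sum_jK_j=k+1$, the average of the corrected local least squares criteria is then free of the bandwidth and equals

$$\hat Q(g)=n^{-1}\sum_{i=1}^n\{(g^2)^\dagger(Z_i)-2Y_i\,g^\dagger(Z_i)\}.$$

For $D=2^J$, let $\mathcal G$ be the compact convex set of sums $g=g_0+\cdots+g_J$, where $g_l$ is a polynomial of degree at most $2^l$ with $\|g_l\|_\infty\le\Lambda2^{-ls}$. By Jackson's theorem (DeVore and Lorentz (1993), Chapter 7), every $m$ satisfying (2.2) is within $Cd^{-s}$, in supremum norm, of a polynomial of degree at most $d$, for each $d\ge1$. Taking differences along $d=2^l$, we can fix $\Lambda=\Lambda(s,L)$ so that some $g^*\in\mathcal G$ has $\|m-g^*\|_\infty\le\Lambda D^{-s}$.

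Let $\tilde m$ be a measurable minimizer of $\hat Q$ over $\mathcal G$. Constrained minimization of a corrected quadratic criterion is familiar in linear models with noisy covariates (Loh and Wainwright (2012)). The criterion need not be convex, and we make no claim about the cost of computing $\tilde m$.

THEOREM 4. *Assume (2.2) and $D=2^J\le N/4$. For every design distribution $\mu$,*

$$E\int(\tilde m-m)^2d\mu\le C\Big\{D^{-2s}+\frac Dn+\frac1{\sqrt{nN}}\sum_{l=0}^J2^{l(3/2-s)}\exp\Big(\frac{60\cdot4^l}N\Big)\Big\}. \tag{4.1}$$

The sum explains the threshold $s=3/2$. The sampling error of a count enters through $g'$, which has smoothness $s-1$, and the coarse scales dominate the fluctuations precisely when $s-1>1/2$.

Let $D$ be the largest power of two not exceeding

$$\min\{n^{1/(2s+1)},\;(N\ell/244)^{1/2},\;N/4\}.$$

If this minimum is below one, then $N$ is bounded and the zero estimator suffices. Otherwise $D/n\le D^{-2s}\le C\rho$. To treat the last term of (4.1), note that

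$$(nN)^{-1/2}N^{3/4-s/2}=N^{-s}\nu^{-1/2}. \tag{4.2}$$

The levels with $4^l>N$ are present only if $\nu>1$. By (4.2) they contribute at most

$$CN^{-s}\nu^{-1/2}\exp(61D^2/N)\le CN^{-s}\nu^{-1/2}(e+\nu)^{1/4}\le C(N\ell)^{-s}.$$

The levels with $4^l\le N$ contribute at most $C(nN)^{-1/2}$ if $s>3/2$, and at most $C(nN)^{-1/2}\log(en)$ if $s=3/2$. If $s<3/2$ they contribute at most

$$C(nN)^{-1/2}\min(D,N^{1/2})^{3/2-s}.$$

For $\nu>1$ this is $O\{(N\ell)^{-s}\}$ by (4.2). For $\nu\le1$ we have $D\le n^{1/(2s+1)}\le N^{1/2}$, and it is $O(n^{-2s/(2s+1)})$. This proves the upper bounds in Theorem 1(ii).

## 5. Lower bounds

Counts can be simulated from the design points. The bound $cn^{-2s/(2s+1)}$ of Stone (1982), for a uniform design and normal errors, therefore remains valid. The two lemmas below supply the other terms and complete the proof of Theorem 1.

In both lemmas $Y=\pm1$ and $|m|\le1/2$. Let $P_m$ be the law of $(Z,Y)$. Then

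$$P_m(z,y)=\tfrac12\int(1+ym)B_{z,N}\,d\mu\ge P(Z=z)/4,$$

so for two curves and a common design

$$\chi^2(P_{m_1},P_{m_2})\le2\sum_z\frac{\{\int(m_1-m_2)B_{z,N}\,d\mu\}^2}{P(Z=z)}=2E\big[E\{m_1(X)-m_2(X)\mid Z\}^2\big]. \tag{5.1}$$

If $n\chi^2$ is bounded, so is the divergence between the laws of the whole samples. This is the condition needed in Le Cam's and Assouad's lemmas (Tsybakov (2009), Theorems 2.2 and 2.12). We also use the standard estimate

$$\max_zB_{z,N}(t)\asymp\{1+Nt(1-t)\}^{-1/2}, \tag{5.2}$$

which holds uniformly in $N$ and $t$.

LEMMA 2. *For the uniform design, the minimax risk is at least $c\{(N\ell)^{-s}+N^{-2s}\}$.*

PROOF. We use perturbations with many vanishing moments, as is usual for mixtures (see Vinayak *et al.* (2019)). Put

$$M=\min(\lceil\ell\rceil,N+1),\qquad H=(M/N)^{1/2}/10,\qquad h=H/(2M)=(400NM)^{-1/2}.$$

Place at least $1/(4H)$ disjoint blocks of length $H$ in $[1/4,3/4]$. Let $\phi\ne0$ be smooth and supported in $(0,1)$. On a block with left end $u$ consider

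$$\eta(x)=ah^s\sum_{i=0}^{2M-1}c_i\,\phi\{(x-u)/h-i\},\qquad |c_i|\le1.$$

The vectors $(c_i)$ for which $\eta$ is orthogonal to all polynomials of degree below $M$ form a nonempty polytope, cut from a cube of dimension $2M$ by $M$ linear equations. At a vertex, at least $M$ coordinates equal $\pm1$. Choosing a vertex gives $\int\eta^2\ge ch^{2s}H$ and $\int|\eta|\le Ch^sH$. For a small fixed $a$, every sum over the blocks of $\pm\eta$ satisfies (2.2)(ii) and is bounded by $1/2$.

Consider two such sums which differ on one block, with centre $t$. Since $P(Z=z)=1/(N+1)$, (5.1), (5.2) and (2.6) give

$$\chi^2\le CN^{1/2}\sum_z\frac{(\int\eta B_{z,N})^2}{B_{z,N}(t)}=CN^{1/2}\sum_{r=M}^N\binom Nr\varphi(t)^{-2r}\Big\{\int\eta(x)(x-t)^rdx\Big\}^2.$$

If $M=N+1$ this is zero. Otherwise $M\ge\ell$. Using $\varphi(t)^2\ge3/16$ and $|x-t|\le H/2$,

$$n\chi^2\le CnN^{1/2}h^{2s}H^2\sum_{r\ge M}\frac{(M/75)^r}{r!}\le C\nu Me^{-3M}\le C.$$

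Assouad's lemma bounds the risk below by $ch^{2s}\asymp(NM)^{-s}$, and $M\asymp\min(\ell,N)$. ∎

LEMMA 3. *$R_{\rm all}\ge c(nN)^{-1/2}$.*

PROOF. If $N>n$, this follows from Stone's bound. Let $N\le n$ and $\delta=(nN)^{-1/4}/4$, and let $\mu$ put mass $1/2$ at each of $1/2\pm\delta$. Take $m_\pm(x)=\pm\beta(x-1/2)$ with $\beta=\min(L,1)$. By Bayes' formula,

$$|E(X-1/2\mid Z)|=\delta\,\Big|\tanh\Big\{(Z-N/2)\log\frac{1+2\delta}{1-2\delta}\Big\}\Big|\le6\delta^2|Z-N/2|.$$

Also $E(Z-N/2)^2\le N/4+N^2\delta^2\le5N/16$. Hence (5.1) gives $\chi^2\le90N\delta^4\le1/n$. Since $\int(m_+-m_-)^2d\mu=4\beta^2\delta^2$, Le Cam's lemma finishes the proof. ∎

Lemma 3 is the weak identification of a slope in a linear model with errors in variables. Theorem 4 shows that, for $s\neq3/2$, no arrangement of clusters and gaps is worse in order than the examples of this section.

## Appendix

Write $\|g\|_j^2=\int K_jg^2dt$, and let $\psi_{ji}$, $i\ge0$, be the full orthonormal system for $K_j$. These are Jacobi polynomials. Their differential equation and differentiation formula (Szegő (1975), Chapter IV) give, for a smooth $g=\sum_ic_i\psi_{ji}$,

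$$\int K_j\,\varphi^{2r}\,(g^{(r)})^2dt=\sum_ic_i^2\,(i)_r\,(i+k+r)_r. \tag{A.1}$$

LEMMA 4. *Let $k<N$ and $\pi_j=\max_zB_{j,k}^\dagger(z)$. Then, with an absolute constant $C$,*

$$\pi_j\le C\Big(\frac N{N-k}\Big)^{1/2}\Big\{1+\frac{j(k-j)}k\Big\}^{-1/2},\qquad E_t\{K_j^\dagger(Z)\}^2\le(k+1)\pi_jK_j(t). \tag{A.2}$$

*If $g$ is a polynomial of degree at most $a\le N-k$, then*

$$\int_0^1E_t\{(K_jg)^\dagger(Z)\}^2dt\le(k+1)\pi_j\Big(1+\frac{k+2a}{N-k-a+1}\Big)^a\|g\|_j^2. \tag{A.3}$$

PROOF. Write $Z=Z'+Z''$, where $Z'$ counts the successes in the first $k$ trials. For $t=z/N$,

$$B_{j,k}^\dagger(z)=P(Z'=j\mid Z=z)=B_{j,k}(t)\,B_{z-j,N-k}(t)/B_{z,N}(t).$$

The denominator is a modal binomial probability, and $B_{j,k}(t)\le B_{j,k}(j/k)$, which is also modal. The first bound in (A.2) follows from (5.2).

Let $g^\ddagger(Z'')$ be the unbiased estimator of $g$ from the last $N-k$ trials. By sufficiency and uniqueness,

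$$(K_jg)^\dagger(Z)=(k+1)E\{I(Z'=j)\,g^\ddagger(Z'')\mid Z\}.$$

The conditional Cauchy–Schwarz inequality, and the independence of $Z'$ and $Z''$ under $E_t$, give

$$E_t\{(K_jg)^\dagger(Z)\}^2\le(k+1)\pi_jK_j(t)\,E_t\{g^\ddagger(Z'')\}^2.$$

The case $g=1$ completes (A.2). In general, (2.5) and (A.1) yield

$$\int K_j(t)\,E_t\{g^\ddagger(Z'')\}^2dt=\sum_{i\le a}c_i^2\sum_{r\le i}\binom ir\frac{(i+k+r)_r}{(N-k)_r}.$$

The last ratio is at most $\{(k+2a)/(N-k-a+1)\}^r$, which proves (A.3). ∎

PROOF OF THEOREM 2. Let $A_j=E\hat A_j$, $v_j=E\hat v_j$, $\theta_j=A_j^{-1}v_j$ and $q_j=\theta_j^T\psi_j$. Then $f_0I\le A_j\le f_1I$, and $q_j$ is the projection of $m$ on the polynomials of degree at most $p$ in $L^2(K_jf)$. In particular $|\theta_j|^2\le L^2f_1/f_0$. By Jensen's inequality and orthogonality,

$$\int(\hat m-m)^2d\mu\le\frac1{k+1}\sum_j\int K_j(\hat q_j-m)^2f\,dt\le\frac{f_1}{k+1}\sum_j\Big\{\inf_{\deg q\le p}\|m-q\|_j^2+|\hat\theta_j-\theta_j|^2\Big\}. \tag{A.4}$$

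We first bound the approximation term. Let $r=\lceil s\rceil$ and $h=\{(p+1)(k+p+1)\}^{-1/2}$. Extend $m$ beyond $[0,1]$ by its Taylor polynomials of degree $r_0$, and convolve at scale $h$ with a smooth compactly supported kernel reproducing polynomials of that degree. The result $m_h$ satisfies $\|m-m_h\|_\infty\le Ch^s$ and $\|m_h^{(r)}\|_\infty\le Ch^{s-r}$. For $i\ge p+1\ge r$ we have $(i)_r(i+k+r)_r\ge ch^{-2r}$. So by (A.1) the coefficients of $m_h$ of index above $p$ have sum of squares at most $Ch^{2r}h^{2s-2r}$. Thus the infimum in (A.4) is at most $Ch^{2s}$.

For the stochastic term, let $\|\cdot\|_F$ be the Frobenius norm. When the eigenvalue condition holds,

$$\hat\theta_j-\theta_j=\hat A_j^{-1}\{\hat v_j-v_j-(\hat A_j-A_j)\theta_j\}.$$

When it fails, $\|\hat A_j-A_j\|_F\ge f_0/2$ and $|\hat\theta_j-\theta_j|\le C$. In either case

$$|\hat\theta_j-\theta_j|^2\le C\big(|\hat v_j-v_j|^2+\|\hat A_j-A_j\|_F^2\big).$$

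Under any log-concave probability density, the $L^4$ norm of a polynomial of degree at most $p$ is at most $C_*^p$ times its $L^2$ norm, with $C_*$ absolute (Carbery and Wright (2001)). As $K_j$ is log-concave, $\|\psi_{ji}\psi_{ji'}\|_j^2\le C_*^{4p}$ for $i,i'\le p$. For $a\le2p$, the factor raised to the power $a$ in (A.3) is at most $2$. Also $E(Y^2\mid X)\le1+L^2$, and $Y$ and $Z$ are independent given $X$. Applying (A.3) to each entry of $\hat v_j$ and $\hat A_j$ gives

$$E|\hat\theta_j-\theta_j|^2\le Ce^{C_0p}(k+1)\pi_j/n.$$

Finally $\sum_j\pi_j\le Ck^{1/2}$ by (A.2), and (3.1) follows from (A.4). ∎

PROOF OF THEOREM 3. We keep the preceding notation. If $\xi$ has density $K_j$, then $(\xi-x_n)/\{bx(1-x)\}^{1/2}$ converges to a standard normal variable, with all its moments. Since $f$ is bounded and continuous at $x$, we have $A_j\to f(x)I$, $\psi_j(x_n)\to(1,0)^T$ and $\theta_j\to(m(x),0)^T$. The projection reproduces linear functions, so a second order Taylor expansion of $m$ gives

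$$\beta_n:=q_j(x_n)-m(x_n)=\tfrac12x(1-x)m^{(2)}(x)\,b+o(b).$$

Here $(k+1)\pi_j=O(k^{1/2})$, and the power in (A.3) is bounded because $\lambda<1$. Hence $\hat A_j\to f(x)I$ in probability, and $\hat v_j-\hat A_j\theta_j$ is centred and of order $O_P(k^{1/4}n^{-1/2})$. It follows that

$$\hat q_j(x_n)-q_j(x_n)=\frac1{nf(x)}\sum_i\zeta_i+o_P(k^{1/4}n^{-1/2}),$$

where the $\zeta_i$ are independent copies of the centred variable

$$\zeta=\epsilon K_j^\dagger(Z)+\{m(X)-m(x_n)\}K_j^\dagger(Z)-[K_j\{q_j-m(x_n)\}]^\dagger(Z).$$

By (A.2) and (A.3), the last two terms have second moments $o(k^{1/2})$. Their sum is centred, so they may be dropped. By (A.2) and continuity at $x$, the variance of the first term is

$$\sigma^2(x)f(x)\int_0^1E_t\{K_j^\dagger(Z)\}^2dt+o(k^{1/2})=\sigma^2(x)f(x)(N+1)\sum_z\omega_z^2+o(k^{1/2}),$$

where $\omega_z=K_j^\dagger(z)/(N+1)$.

The $\omega_z$ are the probabilities of $Z$ given $Z'=j$ under a uniform design. They therefore give the law of $j+\text{Binomial}(N-k,\xi)$. This law is asymptotically normal, with variance $\tau^2\sim x(1-x)N(N-k)/k\to\infty$. The sequence $\omega_z\propto\binom zj\binom{N-z}{k-j}$ is log-concave, and for such sequences asymptotic normality with $\tau\to\infty$ implies a uniform local limit theorem (Bender (1973)). Consequently

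$$(N+1)\sum_z\omega_z^2\sim\frac N{\sqrt{4\pi}\,\tau}\sim\frac{k^{1/2}}{\sqrt{4\pi x(1-x)(1-\lambda)}}.$$

Since $K_j^\dagger=O(k^{1/2})$, the third absolute moment of $\epsilon K_j^\dagger(Z)$ is $O(k)$. Lyapunov's ratio is thus $O(k^{1/4}n^{-1/2})\to0$, which proves the theorem. ∎

LEMMA 5. *Let $1\le d\le N/2$, and let either $G_i=1$ for all $i$ or $G_i=Y_i$ for all $i$. For every $\mu$,*

$$E\sup_{\deg u\le d,\ \|u\|_\infty\le1}\Big|n^{-1}\sum_iG_i\{u^\dagger(Z_i)-u(X_i)\}\Big|\le\frac{Cd^{3/2}}{\sqrt{nN}}\exp(2e^2d^2/N).$$

PROOF. We need the Bernstein-type inequality

$$\varphi(t)^r|u^{(r)}(t)|\le(ed)^r\|u\|_\infty,\qquad 1\le r\le d. \tag{A.5}$$

To prove it, pass to $y=2t-1$. Inside the ellipse $\{\cos(\omega+i\alpha):\omega\in\mathbb R\}$ we have $|u|\le e^{d\alpha}\|u\|_\infty$, by Bernstein's lemma. The squared distance from $y$ to a point of this ellipse is

$$(\cos\omega-y\cosh\alpha)^2+(1-y^2)\sinh^2\alpha\ge(1-y^2)\alpha^2.$$

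Cauchy's estimate bounds the left side of (A.5) by $r!\,e^{d\alpha}\alpha^{-r}\|u\|_\infty$. Taking $\alpha=r/d$ gives (A.5).

Now condition on the $X_i$ and apply (2.5) at $t=X_i$. The average in the lemma becomes

$$\sum_{r=1}^dn^{-1}\sum_i\eta_{ir}\,\varphi(X_i)^ru^{(r)}(X_i),\qquad \eta_{ir}=\frac{G_i\,e_{r,i}}{(N)_r\,\varphi(X_i)^r},$$

where $e_{r,i}$ is $e_r$ for the $i$-th count, and $\eta_{ir}=0$ if $X_i\in\{0,1\}$. For each $r$ the $\eta_{ir}$ are independent and centred, with variances at most $C/\{r!(N)_r\}$. As $u$ varies, the vector $(\varphi(X_i)^ru^{(r)}(X_i))_i$ stays in a subspace of dimension at most $d$, and by (A.5) its length is at most $n^{1/2}(ed)^r$. Project $(\eta_{ir})_i$ on that subspace, and use $(N)_r\ge(N/2)^r$. With $w=ed(2/N)^{1/2}$, the expected supremum is at most

$$C(d/n)^{1/2}\sum_{r\ge1}\frac{w^r}{\sqrt{r!}}\le C(d/n)^{1/2}\,w\,e^{w^2}.$$

The last step is the Cauchy–Schwarz inequality with weights $2^{-r}$. ∎

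PROOF OF THEOREM 4. Let $Q(g)=n^{-1}\sum_i\{g(X_i)^2-2Y_ig(X_i)\}$ be the criterion based on the true design points, and let $W=\sup_{\mathcal G}|\hat Q-Q|$. For $g=\sum_lg_l\in\mathcal G$,

$$g^2=\sum_{l=0}^Jg_l\Big(g_l+2\sum_{l'<l}g_{l'}\Big).$$

The $l$-th summand has degree at most $2^{l+1}\le N/2$ and supremum norm at most $C2^{-ls}$. Applying Lemma 5 to each level of $g$ and of $g^2$, and noting $8e^2<60$, we get

$$EW\le\frac C{\sqrt{nN}}\sum_{l=0}^J2^{l(3/2-s)}\exp(60\cdot4^l/N). \tag{A.6}$$

Let $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ refer to the empirical distribution of the $X_i$, and put $\tilde u=\tilde m-g^*$. From $\hat Q(\tilde m)\le\hat Q(g^*)$,

$$\|\tilde m-m\|_n^2\le\|g^*-m\|_n^2+2\langle\epsilon,\tilde u\rangle_n+2W.$$

Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ on the values at $X_1,\ldots,X_n$ of polynomials of degree at most $D$. We have

$$2\langle\epsilon,\tilde u\rangle_n\le\tfrac14\|\tilde u\|_n^2+4\|\Pi\epsilon\|_n^2,\qquad \|\tilde m-m\|_n^2\ge\tfrac12\|\tilde u\|_n^2-\|g^*-m\|_n^2,$$

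and $E\|\Pi\epsilon\|_n^2\le(D+1)/n$. Therefore

$$E\|\tilde u\|_n^2\le C(D^{-2s}+D/n+EW). \tag{A.7}$$

It remains to pass from the empirical norm to $\mu$, for which we use the offset symmetrization of Liang, Rakhlin and Sridharan (2015). Let $u$ range over $\mathcal G-g^*$, whose members are bounded by a constant $B=B(s,L)$. Let $\|\cdot\|_n'$ refer to an independent copy of the design, and let $\delta_i$ be independent random signs. Then

$$\begin{aligned}E\sup_u\Big(\int u^2d\mu-2\|u\|_n^2\Big)&\le E\sup_u\Big\{\tfrac32\big(\|u\|_n'^2-\|u\|_n^2\big)-\tfrac12\big(\|u\|_n'^2+\|u\|_n^2\big)\Big\}\\&\le E\sup_un^{-1}\sum_i\{3\delta_iu(X_i)^2-u(X_i)^2\}\\&\le E\sup_un^{-1}\sum_i\{6B\delta_iu(X_i)-u(X_i)^2\}\\&\le9B^2E\|\Pi\delta\|_n^2\le9B^2(D+1)/n.\end{aligned}$$

The third inequality is the contraction principle with an additive term (Meir and Zhang (2003)). It states that $E\sup_u\{F(u)+\sum_i\delta_i\Phi(u_i)\}\le E\sup_u\{F(u)+\kappa\sum_i\delta_iu_i\}$ for any $F$ and any $\kappa$-Lipschitz $\Phi$. Combining the last display with (A.6), (A.7) and $\|g^*-m\|_\infty\le\Lambda D^{-s}$ proves (4.1). ∎
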